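# MINIMAX RELATIVE PREDICTION ERROR IN THE MULTIPLICATIVE FUNCTIONAL LINEAR MODEL: A JUMP AT TWO INVERSE MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the optimal rate of the excess mean squared relative error in the model $Y=\langle\theta,X\rangle\epsilon>0$, where $X$ lies in a Hilbert space and $\|\theta\|\le1$. The error $\epsilon$ is independent of $X$ and has an unknown law with bounded moments of orders $\pm4$. The law of $X$ is unknown too. We assume that the eigenvalues of its second moment operator are $O(j^{-\alpha})$ with $\alpha>1$, and that $\mathbb E[Y^{-q}]$ is bounded. For $2\le q<\infty$, the minimax rate is $n^{-(\alpha-2/q)/(\alpha+1)}$, in mean and in probability. For $0<q<2$, it is $n^{-(\alpha-1)/(\alpha+1+4/q)}$ in probability, and no estimator is uniformly consistent in mean. The bounds match up to constants, and the exponent is discontinuous at $q=2$.

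*AMS Subject Classification:* 62G05, 62G08, 62C20, 62R10.

*Key words and phrases:* Functional data, relative error, inverse moments, minimax rate, forbidden intersections.

## 1. Introduction and Motivations

When a positive quantity such as a lifetime is predicted from a curve, the error is often judged in proportion to the true value. A predictor $f$ is then assessed by its mean squared relative error $\mathbb E[(Y-f(X))^2/Y^2]$. This criterion is minimized by the relative regression operator
$$R(x)=\frac{\mathbb E[Y^{-1}|X=x]}{\mathbb E[Y^{-2}|X=x]}.$$

This formula is due to Park and Stefanski [15]. Kernel estimators of $R$ were studied by Jones et al. [11], and relative criteria for log-linear models by Chen et al. [5]. For a functional covariate, Demongeot et al. [7] treated the local constant estimator. Bouanani, Rachdi and Rahmani [2], whose paper is our starting point, fitted local linear functions by relative least squares and expanded the quadratic error at a fixed curve. They assume that the conditional inverse moments of $Y$ of every order are bounded. For the absolute percentage error, de Myttenaere et al. [6] assume that $Y$ is bounded away from zero, and ask whether this can be avoided.

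These works leave two questions open. How small can the relative prediction error itself be made when the covariate is functional? What is lost when the response can be close to zero, which is when relative and absolute errors differ most? For ordinary least squares, the benchmark is the functional linear model with eigenvalues of order $j^{-\alpha}$, where the optimal rate is $n^{-\alpha/(\alpha+1)}$ (Caponnetto and De Vito [4], Cai and Yuan [3]). We know of no published counterpart for the relative error.

We answer both questions in the multiplicative functional linear model, with independent errors having moments of orders $\pm4$, under a bound on the single inverse moment $\mathbb E[Y^{-q}]$. The minimax rate in probability is
$$\psi_n=\begin{cases}n^{-\frac{\alpha-1}{\alpha+1+4/q}},&0<q<2,\\[2pt] n^{-\frac{\alpha-2/q}{\alpha+1}},&2\le q<\infty.\end{cases}\tag{1}$$
Thus no finite number of inverse moments restores the least squares rate, and the exponent jumps at $q=2$. For $\alpha=2$, the least squares exponent is $2/3$. Ours is $1/2$ at $q=4$ and $1/3$ at $q=2$, but it is below $1/5$ for every $q<2$. We also show that a penalized linear version of the criterion of [2] is minimax when the loss is capped at one, with a rate that is polynomially faster than (1).

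Several of our tools are borrowed. Leave-one-out identities come from Forster and Warmuth [9] and Mourtada and Rosasco [13], and medians over blocks from Nemirovsky and Yudin [14]. Successive layers of linear fits appear in Auer [1], and the comparison of several smoothing parameters goes back to Lepski [12]. We combine them in an estimator that locates the order of magnitude of the response, and predicts zero where it cannot. The jump at $q=2$ comes from the forbidden intersection theorem of Frankl and Rödl [10].

Section 2 describes the estimator and the assumptions. Section 3 states the theorems and reduces them to lemmas, which are proved in the Appendix.

## 2. The Estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathfrak F\times(0,\infty)$, where $\mathfrak F$ is a separable Hilbert space of infinite dimension. The constants $\alpha,q,K$ below are those of Section 2.1. We write $\psi=\psi_n$ and set
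$$\begin{aligned}q<2:&\quad\Lambda=(n\psi)^{1/2},&t^2&=\psi^{2/q}=n\Lambda^{-\alpha-1},\\ q\ge2:&\quad\Lambda=n\psi,&t^2&=\Lambda n^{-2/q}=n\Lambda^{-\alpha}.\end{aligned}\tag{2}$$
In both cases $\Lambda$ is a positive power of $n$. We first estimate $M(x)=\mathbb E[Y|X=x]$, and then rescale.

**Weighted fits.** Take a scale function $s:\mathfrak F\to(0,\infty]$, a penalty $\lambda>0$ and a block of $m$ observations. Define
$$V_i=\frac{X_i}{s(X_i)},\qquad S=\sum_{i=1}^mV_i\otimes V_i+\lambda\,\mathrm{Id},\qquad\widehat\vartheta=S^{-1}\sum_{i=1}^m\frac{Y_iV_i}{s(X_i)}.$$
For $x\in\mathfrak F$ and $v=x/s(x)$, put
$$h(x)=\langle v,S^{-1}v\rangle,\qquad w_i(x)=\langle v,S^{-1}V_i\rangle,\qquad\widehat\sigma(x)^2=\sum_{i=1}^m\frac{w_i(x)^2Y_i^2}{s(X_i)^2}.$$

**The descent.** Let $r_j=2^jt$. Let $j_+$ be the smallest integer with $r_{j_+}\ge\sqrt n$, and $j_-$ the largest with $r_{j_-}\le\psi^{1/q}$. We visit the levels $j=j_+,j_+-1,\dots,j_-$, with fresh data at each level.

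Initially, $x$ is *active* if $K\|x\|\le r_{j_+}$, and *discarded* otherwise. At level $j$, the scale $s_j(x)$ equals $r_j$ if $x$ is active, $r_i$ if $x$ was stopped at a level $i>j$, and $\infty$ if $x$ was discarded. Fits with the scale $s_j$ give each active $x$ an interval $[l_j(x),u_j(x)]$, defined below. Then:

- if $u_j-l_j>r_j/8$, the point is discarded;
- if $u_j-l_j\le r_j/8$ and $u_j>r_j/4$, it is *stopped*, and $\widehat M(x)=\min(u_j(x),r_j)$;
- otherwise it remains active.

We put $\widehat M(x)=0$ if $x$ is never stopped.

**The intervals for $q<2$.** Here $j_-=0$. Level $j$ uses one block of size $m_j=\lfloor n/(4(j+1)^2)\rfloor$ and the penalty $\lambda_j=(m_j/r_j^2)^{1/(\alpha+1)}$. The interval is
$$\langle\widehat\vartheta,x\rangle\pm A(j+1)\,r_j\sqrt{\lambda_jh(x)},$$
where $A$ is a large constant, chosen in Section 3.1.

**The intervals for $q\ge2$.** Put
$$I=\lceil\log_2\Lambda^{2/q^2}\rceil,\qquad\kappa=\lceil q^2(\alpha+1)\rceil,\qquad\lambda_j=(16K)^{-2}\,4^{(1+2/q)\max(-j,0)}.$$
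Level $j$ uses *groups* of blocks, indexed by $i=0,\dots,I$. With $\nu=1+|j|+i$, group $i$ has $k_{j,i}=2\kappa\nu+1$ blocks of size $m_{j,i}=\lfloor n/(24\kappa\nu^4)\rfloor$, and uses the penalty $2^i\lambda_j$.

- A block returns $\langle\widehat\vartheta,x\rangle\pm64Kr_j\widehat\sigma(x)$ if $h(x)\le1$, and $[-\infty,\infty]$ otherwise.
- A group returns the interval from the median of the lower endpoints to the median of the upper endpoints.
- $[l_j,u_j]$ is the smallest interval containing the intervals of all the groups.

All blocks are disjoint. In both cases they use at most $(n/4)\sum_{\nu\ge1}\nu^{-2}<n/2$ observations.

**Rescaling.** We finish with a one-dimensional relative least squares fit on the remaining observations:
$$\widehat R=\widehat c\,\widehat M,\qquad\widehat c=\min\Big\{1,\ \frac{\sum_i\widehat M(X_i)Y_i^{-1}}{\sum_i\widehat M(X_i)^2Y_i^{-2}}\Big\},\qquad 0/0=0.\tag{3}$$

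### 2.1. Assumptions and notations

Fix $\alpha>1$, $0<q<\infty$, $K>2$ and $L\ge L_0$, where $L_0=L_0(\alpha,q)$ is large enough. Let $\mathcal P$ be the set of laws satisfying the following conditions.

**(H1)** $Y=R(X)\epsilon$, where $R(x)=\langle\theta,x\rangle$, $\|\theta\|\le1$ and $R(X)>0$ almost surely.

**(H2)** The error $\epsilon>0$ is independent of $X$, $\mathbb E[\epsilon^{-1}]=\mathbb E[\epsilon^{-2}]$, and $\mathbb E[\epsilon^4+\epsilon^{-4}]\le K$.

**(H3)** $\mathbb E\|X\|^2<\infty$, and the $j$-th largest eigenvalue of $\Gamma=\mathbb E[X\otimes X]$ is at most $Lj^{-\alpha}$.

**(H4)** $\mathbb E[Y^{-q}]\le L$.

The excess relative error of a predictor $f$ is
$$\mathcal E(f)=\mathbb E\frac{(Y-f(X))^2}{Y^2}-\mathbb E\frac{(Y-R(X))^2}{Y^2}=\mathbb E[\epsilon^{-2}]\,\mathcal L(f),\qquad\mathcal L(f)=\mathbb E\Big(\frac{f(X)}{R(X)}-1\Big)^2.$$
Since $1/K\le\mathbb E[\epsilon^{-2}]\le1$, we may work with $\mathcal L$. The minimax risks in mean and in probability are
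$$\mathcal M_n=\inf_{\widehat f}\sup_{\mathcal P}\mathbb E\,\mathcal E(\widehat f),\qquad\mathcal Q_n(\delta)=\inf_{\widehat f}\inf\Big\{u:\sup_{\mathcal P}\mathbb P(\mathcal E(\widehat f)>u)\le\delta\Big\},$$
where $\widehat f$ ranges over all estimators, linear in $x$ or not.

Constants $c,C>0$, and those implied by $\asymp$, depend only on $\alpha,q,K,L,\delta$. We take $n$ large throughout, and write $\mathbb E[Z;F]$ for $\mathbb E[Z\mathbf 1_F]$.

**Remark 1.** Put $\mu=\mathbb E\epsilon\in[1,\sqrt K]$ and $\xi=\epsilon/\mu$. Then $Y=M(X)\xi$ and $M(x)=\langle\vartheta,x\rangle$ with $\vartheta=\mu\theta$. By (H2) and Jensen's inequality,
$$\|\vartheta\|\le K,\quad\mathbb E\xi=1,\quad\mathbb E\xi^{2}\le K,\quad\mathbb E\xi^{-2}\le K,\quad\mathbb E\xi^{-4}\le C,\quad\mathbb E[M(X)^{-q}]\le L.$$
We write $\mathcal L_M(f)=\mathbb E(f(X)/M(X)-1)^2$.

### 2.2. Comments on the assumptions

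The equality in (H2) only fixes the scale of $\epsilon$, so that $R$ is the relative regression operator. Condition (H3) is the usual eigenvalue condition, and the eigenfunctions are unknown. No small ball, kurtosis or boundedness condition is imposed on $X$. Condition (H4) replaces the inverse moment assumption (H5) of [2].

Unlike [2], we require a linear operator and an error independent of $X$. The upper bounds do cover nonlinear operators $\langle\theta,\Psi(x)\rangle$ on a semi-metric space, if $\Psi$ is a known Hilbert-valued map and $(\Psi(X),Y)$ satisfies (H1)–(H4). We do not treat adaptation to $\alpha$ and $q$.

## 3. Main Results

Fix $0<\delta\le1/3$.

**Theorem 1.** *Under* (H1)–(H4) *with $0<q<2$,*
$$\mathcal Q_n(\delta)\asymp n^{-\frac{\alpha-1}{\alpha+1+4/q}}\qquad\text{and}\qquad\mathcal M_n\asymp1.$$
*The estimator* (3) *attains the first rate.*

**Theorem 2.** *Under* (H1)–(H4) *with $2\le q<\infty$,*
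$$\mathcal Q_n(\delta)\asymp\mathcal M_n\asymp n^{-\frac{\alpha-2/q}{\alpha+1}}.$$
*The estimator* (3) *attains this rate in both senses.*

When $q\le2\alpha$, the laws used in the lower bounds satisfy $\|X\|\le\sqrt2$. In this range, which contains the jump, the rates are therefore the same for covariates bounded by $\sqrt2$.

The next result shows that these rates are driven by rare, large overestimates. Consider the capped loss $\mathcal L^*(f)=\mathbb E\min\{1,(f(X)/R(X)-1)^2\}$.

**Theorem 3.** *Under* (H1)–(H4) *with $0<q<\infty$,*
$$\inf_{\widehat f}\sup_{\mathcal P}\mathbb E\,\mathcal L^*(\widehat f)\asymp\psi^*:=n^{-\frac{\alpha}{\alpha+1+2/q}}.$$
*The rate is attained by $\langle\widetilde\theta,\cdot\rangle$, where $\widetilde\theta$ minimizes*
$$\theta'\mapsto\sum_{i=1}^nY_i^{-2}(Y_i-\langle\theta',X_i\rangle)^2+n\psi^*\|\theta'\|^2.$$

Theorem 3 is proved in Section 4.7. The other two theorems share three lemmas.

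For a weighted fit with a fixed scale $s$, put $\rho=M/s$ and $\rho_i=\rho(X_i)$. Then $\langle\widehat\vartheta-\vartheta,v\rangle=B(x)+N(x)$, with bias and noise
$$B(x)=-\lambda\langle v,S^{-1}\vartheta\rangle,\qquad N(x)=\sum_iw_i(x)\rho_i(\xi_i-1).$$

**Lemma 1.** *Suppose $s\ge r>0$. Put $D=(m/(\lambda r^2))^{1/\alpha}$, and let $X$ be independent of the block. Then:*

(a) $\mathbb E\min(1,h(X))\le CD/m$.

(b) *$B^2\le K^2\lambda h$ everywhere, and* $\mathbb E[B(X)^2;h(X)\le1]\le C\lambda/m$.

(c) $\mathbb E[N(X)^2+\widehat\sigma(X)^2;h(X)\le1]\le C\big(D/m+\mathbb E[\rho(X)^2;\rho(X)>1]\big)$.

(d) *For every $x$,* $\mathbb P(|N(x)|>64K\widehat\sigma(x))\le1/32$.

(e) *If $\rho(X)\le1$ almost surely, there is a random variable $T$ with $\mathbb ET^2\le CD$ such that $|N(x)|\le T\sqrt{h(x)}$ for all $x$.*

For $x$ active at level $j$, put
$$\Delta_j(x)=\max\big(|l_j(x)-M(x)|,\ |u_j(x)-M(x)|\big)/r_j,$$
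and put $\Delta_j(x)=0$ for other $x$. We say that level $j$ makes a *mistake* at $x$, and write $x\in F_j$, if $x$ is active and $M(x)$ is at distance more than $r_j/16$ from $[l_j(x),u_j(x)]$.

**Lemma 2.** *At every $x$ with $M(x)>0$,*
$$\Big(\frac{\widehat M}M-1\Big)^2\le\mathbf 1_{\{K\|x\|>\sqrt n\}}+\mathbf 1_{\{M\le\psi^{1/q}\}}+\sum_j\Big[256\min(1,\Delta_j^2)+\Big(1+\frac{r_j^2}{M^2}\Big)\mathbf 1_{F_j}\Big],\tag{4}$$
*and, for every level $j$,*
$$(M/s_j)^2\,\mathbf 1_{\{M>s_j\}}\le\sum_{i>j}4^{i-j_-}\mathbf 1_{F_i}.\tag{5}$$

By (H3) and Remark 1, the first two terms of (4) have expectation at most $C\psi$.

**Lemma 3.** *Conditionally on the data used for $\widehat M$, the expectation of $\mathcal L(\widehat R)$ is at most $C(\mathcal L_M(\widehat M)+1/n)$.*

### 3.1. Proof of Theorem 1

At level $j$, the quantity $D$ of Lemma 1 equals $\lambda_j$. By (2), $\lambda_j\le4^{-j/(\alpha+1)}\Lambda$.

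Let $\Omega_j$ be the event that $M(x)\in[l_j(x),u_j(x)]$ for all active $x$, and let $\Omega=\bigcap_j\Omega_j$. If $\Omega_i$ holds for all $i>j$, then $M\le s_j$ by (5). Lemma 1(b),(e) then give
$$|B|+|N|\le(K\sqrt{\lambda_j}+T)\sqrt h.$$
So $\Omega_j$ fails with conditional probability at most $C(A(j+1)-K)^{-2}$, where $C$ does not depend on $A$. Choose $A$ so large that $\mathbb P(\Omega)\ge1-\delta/2$.

On $\Omega$ we have $\Delta_j^2\le4A^2(j+1)^2\Lambda h$. Lemma 1(a) yields
$$\mathbb E[\min(1,\Delta_j(X)^2);\Omega]\le C(j+1)^2\Lambda\frac{\lambda_j}{m_j}\le C(j+1)^44^{-j/(\alpha+1)}\frac{\Lambda^2}n.$$
These bounds sum to at most $C\psi$. There are no mistakes on $\Omega$, so (4) and Lemma 3 give $\mathbb E[\mathcal L(\widehat R);\Omega]\le C\psi$. Markov's inequality gives the upper bound for $\mathcal Q_n(\delta)$. The predictor $0$ shows that $\mathcal M_n\le1$. The next lemma completes the proof. ∎

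**Lemma 4.** *Let $0<q<2$. Every estimator $\widehat f$ satisfies*

(a) $\sup_{\mathcal P}\mathbb P(\mathcal L(\widehat f)\ge c\psi)\ge1/2$;

(b) $\sup_{\mathcal P}\mathbb E\,\mathcal L(\widehat f)\ge1/2$.

### 3.2. Proof of Theorem 2

The purpose of using several penalties at each level is the following bound.

**Lemma 5.** *Let $q\ge2$. There are functions $p_j:\mathfrak F\to[0,1]$ such that*
$$\mathbb P(x\in F_j)\le8^{-\max(j,0)}p_j(x),\qquad\mathbb E\,p_j(X)\le C(1+|j|)^4\lambda_j/n.$$

We bound the terms of (4) in turn. Hölder's inequality gives
$$\mathbb E[M(X)^{-2}p_j(X)]\le L^{2/q}(\mathbb E\,p_j(X))^{1-2/q},$$
where the right side is read as $L$ if $q=2$. Since $t^2n^{-(1-2/q)}=\psi$, we obtain
$$\sum_jr_j^2\,\mathbb E[M(X)^{-2};X\in F_j]\le C\psi\Big(\sum_{j\ge0}(1+j)^42^{-j}+\sum_{j<0}(1+|j|)^44^{-4|j|/q^2}\Big)\le C\psi.\tag{6}$$

There are $O(\log n)$ levels, and $4^{|j_-|}\le4\Lambda^{1-2/q}$ by (2). Hence
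$$\max_j\lambda_j\le4^{(1+2/q)|j_-|}\le C\Lambda^{1-4/q^2}.$$
For $j<0$, the product $4^{j-j_-}\lambda_j$ obeys the same bound. Lemma 5 therefore gives
$$\Phi:=\sum_j4^{j-j_-}\mathbb P(X\in F_j)\le C(\log n)^5\Lambda^{-4/q^2}\psi.\tag{7}$$
This bounds $\sum_j\mathbb P(X\in F_j)$. By (5), it also bounds $\mathbb E[(M/s_j)^2;M>s_j]$ for every $j$.

It remains to treat $\Delta_j$. At least half of the endpoints in a group are as far from $M(x)$ as their median. Hence the value of $\min(1,\Delta^2)$ for the interval of a group is at most twice the average of the corresponding values for its blocks. For a block with $h\le1$, we have $\Delta\le|B|+|N|+64K\widehat\sigma$. Apply Lemma 1(a)–(c) conditionally on the earlier levels, and sum over the groups:
$$\mathbb E\min(1,\Delta_j(X)^2)\le C\sum_{i=0}^I\Big(\frac{D_{j,i}}{m_{j,i}}+\frac{2^i\lambda_j}{m_{j,i}}+\Phi\Big),\qquad D_{j,i}\le\Lambda\,(2^i4^j\lambda_j)^{-1/\alpha}.$$
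Now $4^j\lambda_j\ge c\,4^{2|j|/q}$ for all $j$. Thus
$$\sum_{j,i}\frac{D_{j,i}}{m_{j,i}}\le C\psi\sum_{j,i}(1+|j|+i)^4\big(2^i4^{2|j|/q}\big)^{-1/\alpha}\le C\psi.$$
The other terms number $O(\log^2n)$, and each is at most $C(\log n)^5\Lambda^{-2/q^2}\psi$. Their sum is $o(\psi)$.

Together with (4), (6), (7) and Lemma 3, this proves $\mathbb E\,\mathcal L(\widehat R)\le C\psi$. Since $\delta\mathcal Q_n(\delta)\le\mathcal M_n$, the next lemma completes the proof. ∎

**Lemma 6.** *Let $q\ge2$. Every estimator $\widehat f$ satisfies $\sup_{\mathcal P}\mathbb P(\mathcal L(\widehat f)\ge c\psi)\ge0.49$.*

## 4. Appendix

### 4.1. Proof of Lemma 1

Put $X_0=X$, $V_0=X/s(X)$ and $S_+=S+V_0\otimes V_0$. The matrix $H=(\langle V_i,S_+^{-1}V_k\rangle)_{0\le i,k\le m}$ has its eigenvalues in $[0,1]$. With $h=h(X)$,
$$S^{-1}V_0=(1+h)S_+^{-1}V_0,\qquad H_{00}=\frac h{1+h},\qquad w_i(X)=(1+h)H_{0i}.\tag{8}$$

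If $a_1\ge a_2\ge\dots$ are the eigenvalues of $\sum_{i=0}^mV_i\otimes V_i$, then $\operatorname{tr}H=\sum_ka_k/(a_k+\lambda)$. Let $\Pi$ project onto the first $d=\lfloor D\rfloor$ eigenvectors of $\Gamma$. Since $\sum_{k>d}a_k\le\sum_i\|V_i-\Pi V_i\|^2$, condition (H3) gives
$$\mathbb E\operatorname{tr}H\le d+C\frac{m}{\lambda r^2}(d+1)^{1-\alpha}\le CD.\tag{9}$$
By exchangeability, $\mathbb EH_{00}\le CD/m$.

(a) This follows from $\min(1,h)\le2H_{00}$.

(b) By the Cauchy–Schwarz inequality, $B^2\le\lambda^2h\langle\vartheta,S^{-1}\vartheta\rangle\le K^2\lambda h$. When $h\le1$, (8) gives $B(X)^2\le4\lambda^2\langle V_0,S_+^{-1}\vartheta\rangle^2$. Now use exchangeability and
$$\sum_{i=0}^m\langle V_i,S_+^{-1}\vartheta\rangle^2\le\langle\vartheta,S_+^{-1}\vartheta\rangle\le K^2/\lambda.$$

(c) Put $\sigma^2=\sum_iw_i^2\rho_i^2$. Given the covariates, both $N^2$ and $\widehat\sigma^2$ have expectation at most $K\sigma^2$. By (8), and by exchanging the indices $0$ and $i$,
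$$\mathbb E[\sigma^2;h\le1]\le4\,\mathbb E\sum_iH_{0i}^2\rho_i^2=4\,\mathbb E\Big[\rho_0^2\sum_iH_{0i}^2\Big]\le4\,\mathbb E[\rho_0^2H_{00}].$$
The last expectation is at most $\mathbb EH_{00}+\mathbb E[\rho_0^2;\rho_0>1]$.

(d) Condition on the covariates. If $\sigma=0$, then $N=0$. Otherwise $\widehat\sigma^2/\sigma^2$ is a convex combination of the $\xi_i^2$, so $\mathbb E[\sigma^2/\widehat\sigma^2]\le\mathbb E\xi^{-2}\le K$. Each of the events $\{N^2>64K\sigma^2\}$ and $\{\sigma^2>64K\widehat\sigma^2\}$ thus has probability at most $1/64$.

(e) Take $T=\|S^{-1/2}\sum_i\rho_i(\xi_i-1)V_i\|$. Then $\mathbb ET^2\le K\,\mathbb E\sum_{i=1}^m\langle V_i,S^{-1}V_i\rangle$, which is at most $CD$ by the argument for (9). ∎

### 4.2. Proof of Lemma 2

We first check that a point which is active at level $j$, with no earlier mistake, satisfies $M\le r_j$. At the top level, $M\le K\|x\|\le r_{j_+}$. If the point remains active after a level $j$ that makes no mistake, then $M\le r_j/4+r_j/16\le r_{j-1}$.

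Hence $M>s_j$ requires an earlier mistake. If the first one occurs at level $i$, then $M\le r_i$, while $s_j\ge r_{j_-}$. This proves (5).

For (4), we go through the possible outcomes.

- The point is discarded initially. The loss is $1$, and $K\|x\|>\sqrt n$.
- It is discarded at level $j$. The loss is $1$, and $\Delta_j>1/16$.
- It is still active at the end. The loss is $1$, and either a mistake occurred or $M\le r_{j_-}\le\psi^{1/q}$.
- It is stopped at level $j$ and lies in $F_j$. Since $0<\widehat M\le r_j$, the loss is at most $1+r_j^2/M^2$.
- It is stopped at level $j$ and lies outside $F_j$. Then $l_j>r_j/8$, so $M>r_j/16$, and $\Delta_j\le3/16$. If $M\le r_j$, the loss is at most $256\Delta_j^2$. If $M>r_j$, the loss is at most $1$ and an earlier mistake occurred. ∎

### 4.3. Proof of Lemma 3

Put $g=\widehat M/M$, and let a bar denote an average over the remaining observations. Then $\widehat c=\varphi(a,b)$, where
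$$\varphi(a,b)=\min(1,a/b^2),\qquad a=\overline{g\xi^{-1}},\qquad b=\big(\overline{g^2\xi^{-2}}\big)^{1/2}.$$
Let $a_0=\mathbb E\xi^{-1}$ and $b_0=(\mathbb E\xi^{-2})^{1/2}$. Both lie in $[1,\sqrt K]$, and $\varphi(a_0,b_0)=1/\mu$ by (H2). The function $\varphi$ is bounded, and Lipschitz near $(a_0,b_0)$, so
$$|\widehat c-1/\mu|\le C(|a-a_0|+|b-b_0|).$$

Replacing $g$ by $1$ changes each of $a$ and $b$ by at most $(\overline{(g-1)^2\xi^{-2}})^{1/2}$, whose mean square is at most $K\mathcal L_M(\widehat M)$. When $g=1$, the mean squared errors of $a$ and $b$ are at most $C/n$, because $\mathbb E\xi^{-4}\le C$. We conclude with the identity
$$\widehat R/R-1=\mu\widehat c\,(g-1)+\mu(\widehat c-1/\mu).\qquad∎$$

### 4.4. Proof of Lemma 4

In all lower bounds, $e_0,e_1,\dots$ are orthonormal and $\log\epsilon\sim\mathcal N(3\tau^2/2,\tau^2)$. Then $\mathbb E\epsilon^{-1}=\mathbb E\epsilon^{-2}$. We fix $\tau>0$ so small that (H2) holds and $\mathbb E\epsilon^{-q}\le2$. The Kullback–Leibler divergence between the laws of $r\epsilon$ and $\epsilon$ is $\log^2r/(2\tau^2)$.

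**Part (a).** We use the following case of Frankl and Rödl [10, Theorem 1.5]; see also [8, (1.1)].

> There is a constant $c_0>0$ with the following property. Let $b$ be a multiple of $8$, and let $\mathcal A,\mathcal G$ be families of subsets of $\{1,\dots,b\}$. If $|F\cap G|\ne b/8$ for all $F\in\mathcal A$ and $G\in\mathcal G$, then $|\mathcal A||\mathcal G|\le4^be^{-c_0b}$.

*The laws.* Let $b$ be the largest multiple of $8$ not exceeding $\Lambda$. Because $q<2$, we can choose $0<a<1/4$ so small that
$$a^q\le2^{-b},\qquad a^q(b+\log^2a)\le1/b,\qquad a^q2^{-b}\Big(\frac1{4a}-1\Big)^2\ge1.\tag{10}$$
For $F,G\subset\{1,\dots,b\}$ with $|G|=b/2$, put
$$x_F=t\Big(e_0+\frac1{\sqrt b}\sum_{i=1}^b(2\cdot\mathbf 1_F(i)-1)e_i\Big),\qquad\theta_G=\frac13\Big(e_0+\frac{4(1-a)}{\sqrt b}\sum_{i\in G}e_i\Big).$$
Then $\|\theta_G\|\le1$ and $\langle\theta_G,x_F\rangle=t\,\chi_G(F)/3$, where
$$\chi_G(F)=1+8(1-a)\Big(\frac{|F\cap G|}b-\frac14\Big).$$
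We have $\chi_G\ge1/2$ on $\mathcal S_G=\{F:|F\cap G|\ge3b/16\}$, and $\chi_G=a$ on $\mathcal T_G=\{F:|F\cap G|=b/8\}$.

Let $\nu_G$ be the mixture of the uniform laws on $\mathcal S_G$ and $\mathcal T_G$, with weights $1-a^q$ and $a^q$. Let $\pi=c_1\psi$, where $c_1\le1$ is a small constant. Under $P_G$, the slope is $\theta_G$. With probability $1-\pi$ we set $X=e_0$, and otherwise $X=x_F$ with $F\sim\nu_G$.

Let $U$ be the uniform law on all subsets. Under $U$, the size $|F\cap G|$ is binomial with parameters $b/2$ and $1/2$. So $U(\mathcal S_G)\ge\max(1/2,1-32/b)$, and $\nu_G\le3U$. It follows that
$$\Gamma\preceq4\,e_0\otimes e_0+\frac{3\pi t^2}b\sum_{i=1}^be_i\otimes e_i,\qquad\mathbb E[R(X)^{-q}]\le3^q\big(1+\pi t^{-q}(2^q+1)\big).$$
By (2), $\pi t^2\le\Lambda^{1-\alpha}\le b^{1-\alpha}$ and $\pi\le t^q$. Hence $P_G\in\mathcal P$.

*A fixed predictor is accurate for few $G$.* Given $f$, let $\mathcal G_f$ be the family of those $G$ for which $\mathcal L(f)\le\pi/32$ under $P_G$. Let $\mathcal A=\{F:3f(x_F)/t\ge1/4\}$.

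Take $G\in\mathcal G_f$. By the last inequality of (10), a single element of $\mathcal A\cap\mathcal T_G$ would give $\mathcal L(f)\ge\pi$. So this intersection is empty. On $\mathcal S_G\setminus\mathcal A$, the squared relative error exceeds $1/4$. Thus $\mathcal A$ contains at least three quarters of $\mathcal S_G$, and $|\mathcal A|\ge2^{b-2}$.

The Frankl–Rödl theorem now gives $|\mathcal G_f|\le2^{b+2}e^{-c_0b}$. For uniform $G$ and large $b$, therefore,
$$\mathbb P(G\in\mathcal G_f)\le4(b+1)e^{-c_0b}\le e^{-c_0b/2}.\tag{11}$$

*The sample carries little information.* Define $Q$ like $P_G$, but with $F\sim U$ and the slope $e_0/3$. We have $\int(\chi_G-1)^2dU\le8/b$, and $\log^2u\le4(u-1)^2$ for $u\ge1/2$. By the convexity of the divergence and (10),
$$\mathrm{KL}(P_G\|Q)\le\pi\Big(\log\frac1{U(\mathcal S_G)}+a^qb\log2+\frac{64/b+a^q\log^2a}{2\tau^2}\Big)\le\frac{C\pi}b.$$

Compare the joint law of $G$ and the sample with the law under which $G$ is uniform and the sample is drawn independently from $Q^{\otimes n}$. Under the latter, (11) applies to $\widehat f$. The data processing inequality for the event $\{G\in\mathcal G_{\widehat f}\}$ gives
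$$\mathbb P(G\in\mathcal G_{\widehat f})\le\frac{Cn\pi/b+\log2}{c_0b/2}.$$
Since $n\pi=c_1\Lambda^2\le4c_1b^2$, this is at most $1/2$ for small $c_1$ and large $n$. Part (a) follows.

**Part (b).** Take distinct unit vectors $z_1,\dots,z_{2n}$ in the span of $e_1,e_2$, and put $x_i=e_0+z_i$. Under $P_0$, let $X$ be uniform on these points and $\theta=e_0/2$.

For $0<a<1/2$, define $P_{j,a}$ by $\theta=(e_0-(1-a)z_j)/2$, so that $R(x_j)=a/2$. Give mass $a^q/2$ to $x_j$, mass $\eta$ to each other $x_i$, and the rest to $e_0$. The values $R(x_i)$, $i\ne j$, are bounded below uniformly in $a$. All these laws therefore lie in $\mathcal P$ for some $\eta>0$ independent of $a$.

Under $P_{j,a}$,
$$\mathcal L(f)\ge\frac{a^q}2\Big(\frac{2f(x_j)}a-1\Big)^2,$$
which tends to infinity as $a\to0$ unless $f(x_j)=0$. On samples whose covariates all lie in $\{x_i:i\ne j\}$, the likelihood ratio of $P_{j,a}$ to $P_0$ has a positive limit as $a\to0$. By Fatou's lemma, an estimator with finite maximal risk has $\widehat f(x_j)=0$ for $P_0$-almost every sample that avoids $x_j$. Under $P_0$, it thus vanishes at $n$ or more of the $2n$ points, and $\mathcal L(\widehat f)\ge1/2$. ∎

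### 4.5. Proof of Lemma 5

Condition on the levels above $j$, and let $x$ be active. Say that a block or a group *fails* if its interval is at distance more than $r_j/16$ from $M(x)$. A mistake requires that every group fails, and the groups are independent.

Let $\mathcal B_i$ be the set of active $x$ at which a block of group $i$ satisfies
$$\mathbb P\big(h(x)\le1,\ |B(x)|>1/16\big)>1/32.$$
By Lemma 1(b) and Markov's inequality,
$$\mathbb P(X\in\mathcal B_i)\le C\,2^i\lambda_j/m_{j,i}\le C(1+|j|+i)^42^i\lambda_j/n.$$

For $x\notin\mathcal B_i$, Lemma 1(d) shows that a block fails with probability at most $1/16$. A group of $k$ blocks fails only if more than half of them do. This has probability at most $2^k16^{-k/2}=2^{-k}$.

If $j\ge0$, then $\lambda_j=(16K)^{-2}$, so $\mathcal B_0$ is empty by the pointwise bound in Lemma 1(b). Group $0$ then fails with probability at most $2^{-k_{j,0}}\le8^{-j}$.

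Let $i^*(x)$ be the smallest $i\in\{1,\dots,I\}$ with $x\in\mathcal B_i$, and $I+1$ if there is none. The groups $1,\dots,I$ all fail with probability at most $2^{-\kappa(i^*-1)}$. Indeed, this is trivial if $i^*=1$, and otherwise follows from the bound for group $i^*-1$.

Define $p_j(x)$ as the expectation of $2^{-\kappa(i^*(x)-1)}\mathbf 1_{\{x\text{ active}\}}$ over the earlier levels. The first claim follows. Since $\kappa\ge8$ and $2^{\kappa I}\ge n$,
$$\mathbb E\,p_j(X)\le C\sum_{i\ge1}2^{-\kappa(i-1)}(1+|j|+i)^4\frac{2^i\lambda_j}n+\frac1n\le C(1+|j|)^4\frac{\lambda_j}n.\qquad∎$$

### 4.6. Proof of Lemma 6

Let $b=\lfloor\Lambda\rfloor$. Give mass $1/(100n)$ to each $x_i=t(e_0+e_i)$, $1\le i\le b$, and the rest to $e_0$. Since $t^2/n=\Lambda^{-\alpha}$, condition (H3) holds. For $1\le j\le b$, take
$$\theta_j=\tfrac12\big(e_0-(1-\Lambda^{-1/2})e_j\big).$$
Then $R(x_i)=t/2$ for $i\ne j$, and $R(x_j)=t\Lambda^{-1/2}/2=n^{-1/q}/2$. Hence
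$$\mathbb E[R(X)^{-q}]\le2^q(2+\Lambda^{1-q/2})\le3\cdot2^q,$$
and (H4) holds.

Draw $j$ uniformly, independently of the covariates and errors. Let $f$ be the output of the estimator on the sample built from these covariates and errors with the slope $e_0/2$. With probability at least $0.99$, the point $x_j$ is not sampled. This sample then coincides with the one built with the slope $\theta_j$.

If $f(x_i)<t/4$ for at least half of the indices, then $\mathcal L(f)\ge(b/2-1)/(400n)$ under every $\theta_j$. Otherwise, with conditional probability at least $1/2$ we have $f(x_j)\ge t/4$, and then $\mathcal L(f)\ge(\sqrt\Lambda/2-1)^2/(100n)$. Both bounds are of order $\Lambda/n=\psi$. Thus $\mathcal L(\widehat f)\ge c\psi$ with probability at least $0.49$ on average over $j$, and hence for some $j$. ∎

### 4.7. Proof of Theorem 3

Put $\lambda=n\psi^*$ and $r=(\psi^*)^{1/q}$, so that $nr^q=\lambda=(n/(\lambda r^2))^{1/\alpha}$.

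**Upper bound.** Add an independent observation with index $0$. Put $Z_i=X_i/R(X_i)$ and $U_i=X_i/Y_i=Z_i/\epsilon_i$. Define
$$S_Z=\sum_{i=0}^nZ_i\otimes Z_i+\lambda\,\mathrm{Id},\qquad P=(\langle Z_i,S_Z^{-1}Z_k\rangle)_{i,k},$$
and define $S_U$ and $H$ in the same way from the $U_i$.

Each point with $R(X_i)<r$ increases $\operatorname{tr}P$ and $\operatorname{tr}H$ by at most one. The argument for (9) applies to the other points. Since $\mathbb P(R(X)<r)\le Cr^q$, we get $\mathbb E\operatorname{tr}P+\mathbb E\operatorname{tr}H\le C\lambda$.

The variables $\zeta_i=\epsilon_i^{-1}-\epsilon_i^{-2}$ are centered. Put $W=\sum_i\zeta_iZ_i$ and $v=S_Z^{-1}W$. Then $W=\sum_i\epsilon_i(P\zeta)_iU_i+\lambda v$ and $\lambda\|v\|^2\le\zeta^\top P\zeta$. By the Cauchy–Schwarz inequality,
$$\langle W,S_U^{-1}W\rangle\le\sum_i\epsilon_i^2(P\zeta)_i^2+\zeta^\top P\zeta.$$
Given the covariates, all cross terms on the right have mean zero. The expectation is therefore at most $C\,\mathbb E\operatorname{tr}P\le C\lambda$.

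Let $\theta^+$ be the penalized fit on all $n+1$ observations. Then $\theta^+-\theta=S_U^{-1}(W-\lambda\theta)$, so
$$\sum_i\langle\theta^+-\theta,U_i\rangle^2\le2\langle W,S_U^{-1}W\rangle+2\lambda.$$
By exchangeability, $\mathbb E[H_{00}+\langle\theta^+-\theta,U_0\rangle^2]\le C\lambda/n$. The rank-one identity in (8) also gives
$$\langle\theta^+-\theta,U_0\rangle=(1-H_{00})\langle\widetilde\theta-\theta,U_0\rangle+H_{00}(1-\epsilon_0^{-1}).$$

For a large constant $C'$, the event $\{1/C'\le\epsilon_0\le C'\}$ has probability at least $1/2$, and it is independent of $(\widetilde\theta,X_0)$. On this event, by separating the cases $H_{00}\le1/2$ and $H_{00}>1/2$,
$$\min\big(1,\langle\widetilde\theta-\theta,Z_0\rangle^2\big)\le C\big(H_{00}+\langle\theta^+-\theta,U_0\rangle^2\big).$$
The expected capped loss is thus at most $C\lambda/n=C\psi^*$.

**Lower bound.** Let $b=\lfloor\lambda\rfloor$. Give mass $1/(2n)$ to each $x_i=r(e_0+\sqrt b\,e_i)$, $1\le i\le b$, and the rest to $e_0$. Take
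$$\theta=\tfrac12\Big(e_0+b^{-1/2}\sum_{i=1}^b\omega_ie_i\Big),$$
with independent uniform $\omega_i\in\{0,1\}$, so that $R(x_i)=r(1+\omega_i)/2$. Conditions (H3) and (H4) hold because $r^2b/n\le\lambda^{-\alpha}$ and $br^{-q}\le n$.

Each $x_i$ is absent from the sample with probability at least $1/2$, and $\omega_i$ is then independent of the data. Any prediction at $x_i$ has relative error at least $1/3$ for one of the two values of $\omega_i$. The Bayes risk is therefore at least $b/(72n)\ge c\psi^*$. ∎
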